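# Global Convergence of Local SGD for a Two-layer Neural Network: Exact Threshold, Geometric Rate and Any Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is the standard training method in federated learning, but few global guarantees are known for it outside the kernel regime. Bao, Shehu and Liu gave one for a two-layer ReLU network with Gaussian input, filter dimension $d$ and $k$ output weights. For large $k$ and sufficiently aligned teacher weights, they showed that $N$ machines reach loss $\epsilon$ with $\widetilde O(dk^4/(N\epsilon))$ iterations in the convergence stage and $\widetilde O(k^{11/2})$ communication rounds in total. We improve this theorem for the same algorithm with one constant learning rate. For *any* number of rounds $R\ge1$, we prove that $\widetilde O(k+d/N+d/R)$ iterations suffice, with polylogarithmic dependence on $1/\epsilon$. The result holds for every $k$ and every non-antipodal initial filter, provided that the teacher's alignment is at least $(k+\pi-1)/(\pi k)$. This threshold is exact for small learning rates, and lower bounds show that none of the three terms can be deleted. The analysis also covers label noise, where one round already gives a linear speedup, and random initialization below the threshold. Its main ingredients are *a potential function for the angle* and *an error envelope that shrinks together with the gradient noise*.

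## 1 Introduction

In local SGD, each machine takes stochastic gradient steps on its own data, and a server periodically averages the models. General nonconvex theory shows that the method finds stationary points. Reaching a global minimum requires more structure, especially because averaging independently trained nonconvex models can destroy their accuracy [18].

A useful test case is the teacher–student model of Du et al. [6]:

$$f(Z,v,a)=\sum_{j=1}^k a_j\frac{\max\{Z_j^\top v,0\}}{\|v\|},\qquad L(v,a)=\frac12\mathbb E\big(f(Z,v,a)-f(Z,w^*,a^*)\big)^2. \tag{1}$$

Here $Z_1,\dots,Z_k$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\|w^*\|=1$. Both layers are trained, and $L$ can have a spurious local minimum. The teacher is described by

$$\rho=\|a^*\|>0,\qquad \alpha=\frac{(\mathbf 1^\top a^*)^2}{k\rho^2}\in[0,1].$$

Bao, Shehu and Liu [1] proved that local SGD corrects a bad initialization by itself in this model and then converges. They assume $k\ge320(\pi-1)^2$, an upper bound on $|\mathbf 1^\top a^*|$, and

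$$\alpha>\frac{k+\pi-1}{(\pi-1)k}\Big(1-\frac{32(\pi-1)}k\Big)^{-1}.$$

Their communication bound requires $N\lesssim1/\epsilon$, and in this range their iteration bound is at least of order $dk^4$. They also conjectured that some constant lower bound on $\alpha$ is necessary. This leaves the following question.

**For exactly which teachers does local SGD correct itself, and how many iterations and communication rounds does it then need?**

Our contributions are as follows. In this summary, $\rho$, the noise level and the initial angle are treated as constants.

1. We identify the threshold for self-correction with small learning rates:
$$\alpha_c=\frac{k+\pi-1}{\pi k}.$$
If $\alpha\ge\alpha_c$, local SGD converges from every initial filter other than $-w^*$, for every $k\ge1$ and $\rho>0$. If $\alpha<\alpha_c$, it is trapped from an open set of initial points for order $\eta^{-2}$ steps, up to logarithms, where $\eta$ is the learning rate. This proves the conjecture of [1] in the small-step regime.

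2. We allow label noise of variance $\sigma^2\ge0$ and prove that, for any $N$ and $R$, loss $\epsilon$ is reached after
$$T=\widetilde O\Big(k+\frac dN+\frac dR+\frac{\sigma^2(d+k)}{N\epsilon}+\frac{\sigma^2(d+k)}{R\sqrt\epsilon}\Big) \tag{2}$$
iterations, including self-correction. The setting of [1] is $\sigma=0$. There, one round gives $T=\widetilde O(k+d)$, and at most $\min\{N,\lceil d/k\rceil\}$ rounds give $T=\widetilde O(k+d/N)$. For any fixed $\alpha>0$, bound (2) also holds from random initialization, with probability tending to one as $d,k\to\infty$.

3. We give lower bounds of order $d/N$ and $k$, and one of order $d$ when $R$ is bounded and $\epsilon$ is small.

## 2 Related Work

**Federated Optimization** The analysis of local SGD through averaged iterates is standard [13, 8]; see [10, 4] for recent developments. Averaging commutes with the expected update on quadratic objectives [16], which underlies our local analysis. One-shot averaging gives a speedup under strong convexity or the Polyak–Łojasiewicz condition, with extra smoothness, because its bias is of second order [19, 12]. We use that idea for label noise. Geometric rates from vanishing gradient noise are known for SGD [9] and for federated averaging on strongly convex problems [11]. These results do not give global convergence for (1).

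**Optimization Theory for Neural Networks** Du et al. [6] computed the loss (1), located its spurious critical point, and observed that the sign of $a^\top a^*$ determines how the filter rotates. They proved geometric convergence of population gradient descent from a good initial region. Their trapping theorem applies only when $\alpha\le1/(2k)$. Zhou et al. [20] escape the spurious minimum by injecting and annealing noise. Cao and Gu [3] obtain tight sample complexity with a centralized approximate gradient method. For binary activations, Yin et al. [17] characterize the teachers that admit spurious minima. Lemma 2(ii) below is a ReLU counterpart of that landscape calculation.

**Federated Learning on Neural Networks** The guarantees in [7, 5] concern very wide networks. The closest work is [1], from which we take the algorithm and the division into self-correction and convergence. We replace its region-by-region argument with one potential function, and we bound the gradient noise by the current error instead of by a constant.

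## 3 Notations and Problem Setup

Let $d\ge2$, $k\ge1$ and $n=d+k$. A sample is $(Z,y)$, where $y$ equals $f(Z,w^*,a^*)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its loss is $\ell(\theta;Z,y)=\frac12(f(Z,\theta)-y)^2$. For $\theta=(v,a)$, write

$$w=\frac v{\|v\|},\quad \phi=\angle(v,w^*),\quad x=v^\top w^*,\quad p=v-xw^*,$$
$$e=a-a^*,\quad u=\mathbf 1^\top e,\quad m=a^\top a^*.$$

---

**Algorithm 1** Local SGD with $R$ rounds of $I$ steps, $T=RI$

Start all machines at $(v_0,a_0)$, where $\|v_0\|=1$ and $\|a_0\|\le\rho$. For $t=0,\dots,T-1$:

1. Each machine $i\in[N]$ draws a fresh sample and sets $\theta^i_{t+1}=\theta^i_t-\eta\nabla\ell(\theta^i_t;Z^i_t,y^i_t)$.
2. If $I$ divides $t+1$, every $\theta^i_{t+1}$ is replaced by the average over the machines.

---

This initial region contains that of [1], which requires $\|a_0\|\le\sqrt\alpha\rho$. Put $\theta_t=N^{-1}\sum_i\theta_t^i$. Quantities such as $\phi_t^i$ and $\phi_t$ refer to $\theta_t^i$ and $\theta_t$, respectively. The last synchronization time is $\underline t=I\lfloor t/I\rfloor$.

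To make the algorithm well defined, a server average with $v=0$ is reset to $v_0$. Our stopping arguments for $v$ examine the value before this reset and show that it is nonzero.

## 4 Theoretical Analysis

### 4.1 Exact Dynamic of Each Layer

Define

$$H=\frac{\mathbf 1\mathbf 1^\top+(\pi-1)\mathrm{Id}}{2\pi},\qquad U(\phi)=\frac1{2\pi}\int_0^\phi(\pi-s)\sin s\,ds .$$

Let $\Pi_1$ project onto the span of $\mathbf 1$, and let $\Pi_2=\mathrm{Id}-\Pi_1$. Then $H=\lambda_1\Pi_1+\lambda_2\Pi_2$, where $\lambda_1=\frac{k+\pi-1}{2\pi}$ and $\lambda_2=\frac{\pi-1}{2\pi}>\frac13$. The function $U$ is increasing, with $U(\phi)\le\phi^2/4$, $U(\pi/2)=\lambda_2$ and $U(\pi)=1/2$.

**Lemma 1** ([6, Theorems 3.1 and 3.2]). *The loss is $L=\frac12e^\top He+U(\phi)m$, and*

$$\mathbb E\nabla_a\ell=He+U(\phi)a^*,\qquad -\mathbb E\nabla_v\ell=b(\theta):=\frac{m(\pi-\phi)}{2\pi\|v\|}(w^*-w\cos\phi).$$

At a fixed angle, the best second layer and its signal are

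$$A(\phi)=a^*-U(\phi)H^{-1}a^*,\qquad M(\phi)=A(\phi)^\top a^*.$$

**Lemma 2.** *The following statements hold.*

*(i) $\|A(\phi)\|\le\rho$, and $M$ is decreasing.*

*(ii) $M(\pi)\ge0$ if and only if $\alpha\ge\alpha_c$. In that case, $M(\pi-\psi)\ge\rho^2\psi^3/15$ for $0\le\psi\le\pi/2$.*

*(iii) $L\ge\frac{\lambda_2}2\|a-A(\phi)\|^2+\frac14\rho^2U(\phi)$. In particular, $L\ge\rho^2\sin^2\phi/32$, and $L\ge\rho^2/12$ when $\phi\ge\pi/2$.*

The proof is in Appendix A.1. These formulas suggest a roadmap. Under gradient flow with $\|v\|=1$, an antiderivative of $-2\pi/((\pi-\phi)\sin\phi)$ changes at rate exactly $m$. While $\phi\le\bar\phi$, the signal $m$ is at least $M(\bar\phi)$ minus an exponentially decaying transient. Thus the filter should be corrected if $M(\bar\phi)>0$ and the transient is too weak to carry the angle to $\bar\phi$.

### 4.2 Self-correction and Its Exact Threshold

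The next condition expresses this requirement.

**Assumption 1.** *There are $\kappa\ge2$ and an angle $\bar\phi$ such that*

$$\kappa^{-1}\le\rho\le\kappa,\quad \sigma\le\kappa,\quad \max\{\phi_0,\pi/2\}<\bar\phi\le\pi-\kappa^{-1},\quad M(\bar\phi)\ge\kappa^{-1},$$

*and, with $D_j=\max\{\langle\Pi_ja^*,A(\bar\phi)-a_0\rangle,0\}$,*

$$\int_{\max\{\phi_0,\pi/2\}}^{\bar\phi}\frac{2\pi\,d\phi}{(\pi-\phi)\sin\phi}\ge\frac{D_1}{\lambda_1}+\frac{D_2}{\lambda_2}+\frac1\kappa. \tag{3}$$

**Proposition 1.** *(a) If $\alpha\ge\alpha_c$, Assumption 1 holds for every initial point with $\phi_0<\pi$. One can take $\kappa$ polynomial in $\rho$, $1/\rho$, $\sigma$ and $1/(\pi-\phi_0)$, independently of $d$ and $k$.*

*(b) Let $\alpha>0$ and $k\ge126\rho^2$. Draw $v_0$ uniformly from the unit sphere and $a_0$ uniformly from the centered ball of radius $\sqrt\alpha\rho$. Then Assumption 1 holds with $\kappa$ polynomial in $\rho,1/\rho,\sigma,1/\alpha$, with probability at least $1-\exp(-c\alpha^2d)-2\exp(-c\alpha k/\rho^4)$. Here $c>0$ is absolute.*

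Part (a) covers every instance treated in [1]. Part (b) is consistent with the simulations there, in which random starts succeeded at $\alpha=1/4<\alpha_c$.

The proofs fix absolute constants $C_1,C_2,C_3,C_4$, in this order. For $\delta\in(0,1)$, set

$$q=\log\frac{100NT}\delta,\qquad \nu=\frac1N+\min\{1,\eta(I-1)\},\qquad \zeta=q^2\sqrt{\eta n\nu},$$

$$r=\kappa^{-C_2},\qquad T_1=\Big\lceil\frac{\kappa^{C_3}}\eta\Big\rceil,\qquad \Gamma=\begin{cases}\exp(C_1\kappa^2\eta(I-1)),&I\le T_1,\\1,&I>T_1.\end{cases}$$

The number $\nu$ measures how much gradient variance survives averaging. The factor $\Gamma$ is always at most $\exp(C_1\kappa^{2+C_3})$. Our condition on the learning rate is

$$T\ge T_1,\qquad \chi:=q^2\sqrt{\eta k}+\Gamma\zeta\sqrt{1+\sigma^2\eta T}\le\kappa^{-C_4}. \tag{4}$$

**Theorem 1** (Self-correction of both layers). *Under Assumption 1 and (4), with probability at least $1-\delta$,*

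$$\max_{i\in[N]}\big(\|v^i_{T_1}-w^*\|+\|e^i_{T_1}\|+|u^i_{T_1}|\big)\le r.$$

**Proof sketch of Theorem 1.** The initial residual can have order $\sqrt k$, so we do not require the machines to be close at all early times. The large residual lasts only about $1/(\eta k)$ steps, and the discrepancy *summed over time* is small. This suffices to follow the angle potential along the averaged iterate. Condition (3) keeps the angle below $\bar\phi$, after which the signal becomes positive and rotates the filter to $w^*$. The full proof is in Appendices B, C and D.2.

**Theorem 2** (Failure below the threshold). *Fix $d,k,\sigma$ and a teacher with $\alpha<\alpha_c$. There are $\psi_*,c_*>0$, depending only on these data, with the following property. For all $N$, $I$, $\|a_0\|\le\rho$ and $\phi_0\ge\pi-\psi_*$, if $q^4(\eta+\eta^2T)\le c_*$, then with probability at least $1-\delta$,*

$$L(\theta_t)\ge\rho^2/12\qquad\text{for all }t\le T.$$

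The proof is in Appendix D.3. By contrast, the next theorem shows that the convergence time at or above the threshold has order $\eta^{-1}\log(1/\epsilon)$.

### 4.3 Convergence with Linear Speedup

**Theorem 3** (Global convergence). *Suppose that Assumption 1 and (4) hold, and let $\mu=\eta\min\{1,\rho^2\}/3$. With probability at least $1-\delta$:*

*(a) If $\sigma=0$, then $L(\theta_t)\le\exp(-\mu(t-T_1))$ for all $T_1\le t\le T$.*

*(b) If $T\ge6T_1$, then for an absolute constant $C$,*

$$L(\theta_T)\le\kappa^C\Big(\exp(-\mu T/6)+\frac{\sigma^2q^4\eta n}N+\sigma^4\zeta^4(\eta T)^2\Big).$$

**Proof sketch of Theorem 3.** Near the teacher, each of $p$, $e$ and $u$ contracts, with noise proportional to the current error plus $\sigma$. We keep all three below a decreasing envelope. Treating $u$ separately matters: its noise is the largest, but it contracts about $k$ times faster. In the final average, the first-order variance is divided by $N$ and the remaining bias is quadratic. Appendix E gives the details.

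Choosing the learning rate gives our main result.

**Theorem 4** (Iteration and communication complexity). *Suppose that Assumption 1 holds, as it does whenever $\alpha\ge\alpha_c$ and $\phi_0<\pi$. Let $N,R\ge1$ and $\epsilon,\delta\in(0,1)$. Take $\eta=\kappa^C\log(2/\epsilon)/T$ for a suitable absolute constant $C$. If $T=RI$ satisfies*

$$T\ge C_\kappa\,q^4\log^3\frac2\epsilon\,\Big(k+\frac dN+\frac dR+\frac{\sigma^2n}{N\epsilon}+\frac{\sigma^2n}{R\sqrt\epsilon}\Big), \tag{5}$$

*then $L(\theta_T)\le\epsilon$ with probability at least $1-\delta$. If $I=1$, the terms containing $R$ may be omitted. The constant $C_\kappa$ depends only on $\kappa$. It is polynomial in $\kappa$ if $R=1$ or $R\ge\kappa^{C+2}\log(2/\epsilon)$.*

Theorem 4 has the following consequences.

1. **One round suffices.** For $\sigma=0$ and $R=1$, it gives $T=\widetilde O(k+d)$, improving both the iteration and the communication bound of [1].

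2. **The geometric rate admits a linear speedup.** For $\sigma=0$, take $R=\min\{N,\lceil d/k\rceil\}$, or take $I=1$ if that uses fewer rounds. Then $T=\widetilde O(k+d/N)$. The total number of samples is $\widetilde O(d)$ for every $N\le d/k$.

3. **Label noise needs little communication.** One round gives $T=\widetilde O(\sigma^2n/(N\epsilon))$ whenever $N\le\min\{\epsilon^{-1/2},\sigma^2/\epsilon\}$.

4. **Polynomial constants are available for every communication budget.** If the budget is below $\kappa^{C+2}\log(2/\epsilon)$ rounds, using one round loses at most this factor.

### 4.4 Lower Bounds

**Proposition 2.** *The following hold for every learning rate, every $N$ and every $\sigma\ge0$.*

*(a) If $NT\le(d-1)/8$, then $L(\theta_T)\ge\rho^2\sin^2\phi_0/64$ with probability at least $3/4$.*

*(b) If $T\le k/18$, there is $a_0$ with $\|a_0\|=\sqrt\alpha\rho$, independent of $\eta$, such that $\mathbb EL(\theta_T)\ge\alpha\rho^2/24$ for every $v_0$.*

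*(c) If $I\le d/400$, then $L(\theta_T)\ge\frac1{32}\rho^2(24N)^{-2R}\sin^2\phi_0$ with probability at least $1-CNR\exp(-cd)$, for absolute $C,c>0$.*

Parts (a) and (b) match the two terms of $\widetilde O(k+d/N)$, the latter in expectation. Part (c) shows that a bounded number of rounds requires $T\gtrsim d$ once $\epsilon$ is a sufficiently small inverse polynomial in $N$. The proofs are in Appendix F.

## 5 Conclusion

We determined the alignment threshold for self-correction of small-step local SGD in model (1). At and above it, the algorithm converges geometrically for any synchronization interval and needs $\widetilde O(k+d/N+d/R)$ iterations with noiseless labels. Three questions are not settled here: whether $d/R$ is tight for intermediate $R$, whether the trapping in Theorem 2 persists for all time, and what happens at exactly $\phi_0=\pi$ when $\alpha\ge\alpha_c$.

# Appendix

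## A Preliminaries for Analysis

The letters $C,c$ denote positive absolute constants. The letter $K$ denotes a quantity $\kappa^C$ that may change between occurrences and **never depends on $C_4$**. Hence (4) makes $K\chi$ smaller than any prescribed power of $1/\kappa$. In Appendices B and E.1, $K$ is also independent of $C_2$ and $C_3$.

### A.1 Proof of Lemma 2

The eigenvalues of $\mathrm{Id}-U(\phi)H^{-1}$ lie in $[-1/2,1]$, so $\|A(\phi)\|\le\rho$. Put

$$S=a^{*\top}H^{-1}a^*=\rho^2\Big(\frac\alpha{\lambda_1}+\frac{1-\alpha}{\lambda_2}\Big)\le3\rho^2.$$

Then $M=\rho^2-SU$ is decreasing, which proves (i).

The inequality $M(\pi)\ge0$ means $S\le2\rho^2$, that is, $\frac\alpha{k+\pi-1}+\frac{1-\alpha}{\pi-1}\le\frac1\pi$. This rearranges to $\alpha\ge\alpha_c$. In that case, $\sin s\ge2s/\pi$ gives

$$M(\pi-\psi)\ge\rho^2\big(1-2U(\pi-\psi)\big)=\frac{\rho^2}\pi\int_0^\psi s\sin s\,ds\ge\frac{\rho^2\psi^3}{15}.$$

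For (iii), completing the square gives

$$L=\tfrac12(a-A)^\top H(a-A)+U\rho^2-\tfrac12SU^2,$$

and $SU/2\le3\rho^2/4$. Finally, $U\ge(1-\cos\phi)/4\ge\sin^2\phi/8$ for $\phi\le\pi/2$, while $U>1/3$ for $\phi\ge\pi/2$. ∎

### A.2 Scale of the Gradient Noise

Write $(\xi^v,\xi^a)=\nabla\ell-\mathbb E\nabla\ell$ and $V(\theta)=\|e\|+|u|+\rho\phi+\sigma$.

**Lemma 3.** *For fixed $\theta$ with $v\neq0$ and any $q\ge2$,*

$$\|\xi^a\|_{L^q}\le Cq\sqrt k\,V,\qquad \|\mathbf 1^\top\xi^a\|_{L^q}\le CqkV,\qquad \|\xi^v\|_{L^q}\le Cq\sqrt d\,V\frac{\|a\|}{\|v\|}.$$

*Proof.* Let $z_j=Z_j^\top w$, $h_j=\max\{z_j,0\}$ and $h_j^*=\max\{Z_j^\top w^*,0\}$. Apart from the label noise, the residual $\varrho=f(Z,\theta)-y$ equals

$$e^\top(h-\mathbb Eh)+\frac u{\sqrt{2\pi}}+a^{*\top}(h-h^*).$$

The variables $h_j-h_j^*$ are independent and centered, and $|h_j-h_j^*|\le|Z_j^\top(w-w^*)|$, where $\|w-w^*\|\le\phi$. The squared sub-Gaussian norm of a sum of independent centered variables is at most $C$ times the sum of their squared norms [15, Proposition 2.6.1]. Hence $\|\varrho\|_{L^{2q}}\le C\sqrt qV$. The gradients are

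$$\nabla_a\ell=\varrho h,\qquad \nabla_v\ell=\frac\varrho{\|v\|}\sum_ja_j\mathbb 1\{z_j>0\}(\mathrm{Id}-ww^\top)Z_j. \tag{A.1}$$

We have $\|h\|_{L^{2q}}\le C\sqrt{kq}$. Given $z$, the sum in (A.1) is centered Gaussian with covariance at most $\|a\|^2\mathrm{Id}$, so its $L^{2q}$ norm is at most $C\|a\|\sqrt{dq}$. Apply Cauchy–Schwarz and center. ∎

By (A.1), $\nabla_v\ell\perp v$. Therefore **a local step never decreases $\|v\|$**.

### A.3 Unrolling and Concentration

Fix a machine $i$ and a time $t$. For a family $W_s^j$, let $[W_s]$ be its average over $j$ if $s<\underline t$, and $W_s^i$ otherwise. Suppose that $X$ is an affine function of $\theta$ and that a local step sends $X_s^j$ to $QX_s^j+W_s^j$. Induction gives

$$X_t^i=Q^{t-t_0}[X_{t_0}]+\sum_{s=t_0}^{t-1}Q^{t-1-s}[W_s]. \tag{A.2}$$

For a convex scalar function $X$ and $Q=1$, Jensen's inequality gives (A.2) with "$\le$".

Burkholder's inequality [2] states that Euclidean martingale differences satisfy $\|\sum W_l\|_{L^q}\le(q-1)\|(\sum\|W_l\|^2)^{1/2}\|_{L^q}$ for $q\ge2$. If $\|W_l\|_{L^q}\le q\beta_l$, Minkowski's and Markov's inequalities then give $\|\sum W_l\|\le3q^2(\sum\beta_l^2)^{1/2}$, except with probability $\exp(-q)$.

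Order the samples by time and then by machine. For martingale differences with $\|W_s^j\|_{L^q}\le q\beta_s$, we obtain

$$\Big\|\sum_sQ^{t-1-s}[W_s]\Big\|\le3q^2\Big(\sum_s\|Q\|^{2(t-1-s)}\beta_s^2\big(\tfrac1N+\mathbb 1\{s\ge\underline t\}\big)\Big)^{1/2} \tag{A.3}$$

with the same exceptional probability. For the average over $i$, the indicator is omitted.

**Convention.** When the noise bounds hold only before a stopping time $\tau$, we apply (A.3) to $W_s^j\mathbb 1\{s<\tau\}$ and use the conclusion only for $t\le\tau$. The proof of each theorem, including its lemmas, uses (A.3) fewer than $100NT$ times. We work on the event that all these bounds hold, which has probability at least $1-\delta$.

Two elementary sums will be useful. Let $0<\gamma\le1$ and $Y_{s+1}\ge(1-\gamma/2)Y_s>0$. Then $(1-\gamma)^{t-1-s}Y_s\le2(1-\gamma/2)^{t-1-s}Y_t$, so

$$\begin{aligned}\sum_{s<t}\gamma(1-\gamma)^{t-1-s}Y_s&\le4Y_t,\\ \sum_{s<t}(1-\gamma)^{2(t-1-s)}Y_s^2\big(\tfrac1N+\mathbb 1\{s\ge\underline t\}\big)&\le\frac{8Y_t^2}\gamma\Big(\frac1N+\min\{1,\gamma(I-1)\}\Big).\end{aligned} \tag{A.4}$$

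## B Bound the Second Layer during Training

By Lemma 1, a local step acts as

$$\begin{aligned}e&\mapsto(\mathrm{Id}-\eta H)e-\eta U(\phi)a^*-\eta\xi^a,\\ u&\mapsto(1-\eta\lambda_1)u-\eta U(\phi)\mathbf 1^\top a^*-\eta\mathbf 1^\top\xi^a.\end{aligned} \tag{B.1}$$

Define $G_t=1+\sqrt k(1-\eta\lambda_1/2)^t$. Since $k/(2\pi)\le\lambda_1\le k/2$ and $\eta k\le1$,

$$\sum_{s<t}G_s^2\le2t+\frac{8\pi}\eta,\qquad G_t\le C\quad\text{for }t\ge1/\eta. \tag{B.2}$$

**Lemma 4.** *Suppose that $\kappa^{-1}\le\rho\le\kappa$, $\sigma\le\kappa$ and $q^2\sqrt{\eta k}\le\kappa^{-C_4}$. For all $i$ and $t\le T$,*

$$\|e_t^i\|\le4\rho,\qquad |u_t^i|\le3\rho G_t,\qquad V(\theta_t^i)\le KG_t.$$

*When (B.1) is unrolled from time $0$, the noise contributes at most $Kq^2\sqrt{\eta k}$ to $e_t^i$ and at most $Kq^2\sqrt{\eta k}\,G_t$ to $u_t^i$.*

*Proof.* Let $\tau$ be the first time that one of the first two inequalities fails on some machine. Before $\tau$ we have $V\le KG_s$. By Lemma 3 and (A.3), the noise contribution to $e_t^i$, for $t\le\tau$, is at most

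$$Kq^2\eta\sqrt k\Big(\sum_{s<t}(1-\eta\lambda_2)^{2(t-1-s)}G_s^2\Big)^{1/2}\le Kq^2\sqrt{\eta k}.$$

Indeed, the sum is at most $2/(\eta\lambda_2)+8\pi/\eta$. For $u_t^i$, apply (A.4) with $\gamma=\eta\lambda_1$ and $Y=G$. The contribution is at most $Kq^2\eta k(\eta\lambda_1)^{-1/2}G_t\le Kq^2\sqrt{\eta k}\,G_t$.

The remaining terms contribute at most $2\rho+\rho/(2\lambda_2)\le3.5\rho$ to $e_t^i$. They contribute at most $2\rho\sqrt k(1-\eta\lambda_1)^t+\rho\sqrt k/(2\lambda_1)\le2\rho G_t$ to $u_t^i$. So neither inequality can fail at a time $\tau\le T$. ∎

## C Bound the Discrepancy during Self-correction

Let $\Delta_t=\max_{i,j}\|\theta_t^i-\theta_t^j\|$.

**Lemma 5.** *Suppose that Assumption 1 and (4) hold and that $I\le T_1$. Then, for $t\le T_1$,*

$$\big|\|v_t\|^2-1\big|\le K\chi,\qquad \eta\sum_{s<t}\Delta_s\le K\chi,\qquad \Delta_t\le K\chi\ \text{ if }t\ge2/\eta. \tag{C.1}$$

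*Moreover, fix a function $F$ whose gradient is bounded by $K$ and $K$-Lipschitz on $\{1/4\le\|v\|\le3\}$. For $s\le t\le T_1$,*

$$\Big|F(v_t)-F(v_s)-\eta\sum_{l=s}^{t-1}\langle\nabla F(v_l),b(\theta_l)\rangle\Big|\le K\chi. \tag{C.2}$$

*Proof.* Let $\tau$ be the first time that $\|v_t\|\notin[1/2,2]$ or one of the first two bounds in Lemma 4 fails. Consider $t\le\min\{\tau,T_1\}$. For $s<\tau$, we have $\|v_s^i\|\ge\|v_{\underline s}\|\ge1/2$ and $\|a_s^i\|\le5\rho$.

On the set $\{\|v\|\ge1/2\}$, the maps $w$, $\phi$ and $1/\|v\|$ are $C$-Lipschitz. Hence $b$ and $U(\phi)a^*$ are bounded by $C\kappa^2$ and are $C\kappa^2$-Lipschitz on $\{\|v\|\ge1/2,\ \|a\|\le5\rho\}$.

*Step 1: the discrepancy.* All machines agree at time $\underline t$, and $\|\mathrm{Id}-\eta H\|\le1$. Subtract their recursions and apply Lemma 3 and (A.3). For a suitable $C_1$,

$$\Delta_t\le C_1\kappa^2\eta\sum_{s=\underline t}^{t-1}\Delta_s+Kq^2\eta\sqrt n\Big(\sum_{s=\underline t}^{t-1}G_s^2\Big)^{1/2}.$$

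The last term is nondecreasing within a round, so the discrete Grönwall inequality gives

$$\Delta_t^2\le K\Gamma^2q^4\eta^2n\sum_{s=\underline t}^{t-1}G_s^2. \tag{C.3}$$

Each $s$ occurs in at most $I-1$ of these sums. Also, $I\le T_1$ implies $\eta(I-1)\le K\nu$. By (B.2), $\eta\sum_t\Delta_t^2\le K\Gamma^2\zeta^2$. Cauchy–Schwarz and $\eta T_1\le K$ give the second bound in (C.1).

For $t\ge2/\eta$, the sum in (C.3) is at most $K\nu/\eta$. If $\eta(I-1)\ge1$, this follows from (B.2) and $\nu\ge1$. Otherwise $\underline t\ge1/\eta$, so the sum is at most $C(I-1)$. This gives the third bound.

*Step 2: the test function.* Let $\bar\xi_l$ be the average of the first-layer noises. Then

$$v_{l+1}-v_l=\frac\eta N\sum_ib(\theta_l^i)-\eta\bar\xi_l,\qquad \|\bar\xi_l\|\le Kq^2\sqrt{d/N}\,G_l,$$

where the bound is (A.3) for one time step. Since $G_l\le2\sqrt k$, each increment has norm at most $K\eta+K\zeta\sqrt{\eta k}\le1/4$. Taylor's formula therefore applies within the stated shell. Summed from time $0$, it produces three errors:

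- Replacing the average drift by $b(\theta_l)$ costs $K\eta\sum_l\Delta_l\le K\chi$.
- The martingale $\eta\sum_l\langle\nabla F(v_l),\bar\xi_l\rangle$ has absolute value at most $Kq^2\eta(d\sum_lG_l^2/N)^{1/2}\le K\zeta$.
- The remainders total at most $K\eta^2T_1+Kq^4\eta^2(d/N)\sum_lG_l^2\le K(\eta+\zeta^2)\le K\chi$.

Subtracting two partial sums gives (C.2) up to $\min\{\tau,T_1\}$.

*Step 3: the norm.* Take $F(v)=\|v\|^2$. Since $b(\theta)\perp v$, we get $|\|v_t\|^2-1|\le K\chi$. Together with Lemma 4, this shows that $\tau>T_1$. ∎

## D Self-correction of Signals

For any reference angle $\bar\phi$, the expected second-layer gradient equals $H(a-A(\bar\phi))+(U(\phi)-U(\bar\phi))a^*$. Therefore (A.2) and Lemma 4 give

$$\begin{aligned}m_t^i={}&M(\bar\phi)+a^{*\top}(\mathrm{Id}-\eta H)^t(a_0-A(\bar\phi))\\&+\eta\sum_{s<t}a^{*\top}(\mathrm{Id}-\eta H)^{t-1-s}a^*\,\big(U(\bar\phi)-[U(\phi_s)]\big)+O\big(Kq^2\sqrt{\eta k}\big).\end{aligned} \tag{D.1}$$

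The coefficients $a^{*\top}(\mathrm{Id}-\eta H)^{t-1-s}a^*$ lie in $[0,\rho^2]$. Also, Cauchy–Schwarz gives $D_1+D_2\le\rho\|A(\bar\phi)-a_0\|\le2\rho^2$.

### D.1 Proof of Proposition 1

(a) Put $\psi_0=\min\{\pi-\phi_0,\pi/2\}$. Define $\bar\psi$ by $1/\bar\psi=1/\psi_0+\rho^2+1$, and let $\bar\phi=\pi-\bar\psi$. The integral in (3) is at least

$$\int_{\bar\psi}^{\psi_0}\frac{2\pi}{\psi^2}\,d\psi=2\pi(\rho^2+1),$$

whereas its right-hand side is at most $6\rho^2+1$. By Lemma 2(ii), we can take $\kappa=\max\{2,\rho,1/\rho,\sigma,1/\bar\psi,15/(\rho^2\bar\psi^3)\}$.

(b) Take $\bar\phi=\pi/2+\alpha/5$. We have $M(\pi/2)=\alpha\rho^2k/(k+\pi-1)\ge\alpha\rho^2/\pi$. Since $S\le3\rho^2$ and $U'\le1/4$ on $[\pi/2,\pi]$, it follows that $M(\bar\phi)\ge\alpha\rho^2/6$.

A fixed coordinate of a uniform point on the unit sphere, or in the unit ball, of $\mathbb R^j$ exceeds $t\ge0$ with probability at most $\exp(-jt^2/2)$. So, with the stated probability,

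$$\phi_0\le\pi/2+\alpha/10,\qquad |\langle\Pi_2a^*,a_0\rangle|\le\alpha/30.$$

The integrand in (3) is at least $4$, so the integral is at least $2\alpha/5$. Next, $D_1\le2\alpha\rho^2$ gives $D_1/\lambda_1\le4\pi\alpha\rho^2/k\le\alpha/10$. Since $U(\bar\phi)\ge\lambda_2$, we have $\langle\Pi_2a^*,A(\bar\phi)\rangle\le0$, and so $D_2/\lambda_2\le\alpha/10$. Take $\kappa=\max\{\rho,1/\rho,\sigma,5/\alpha,6/(\alpha\rho^2)\}$. ∎

### D.2 Proof of Theorem 1

If $I>T_1$, then until time $T_1$ each machine runs Algorithm 1 with $N=I=1$. That instance has $\nu=\Gamma=1$, which is no larger than the actual values. We can treat each machine separately, keeping the same $q$. Hence assume $I\le T_1$.

**The potential.** Let $\phi_+=r/(8\kappa)$, and define $J$ on $[-1,1]$ by

$$J(\cos\phi)=\frac{(\pi-\phi)\sin^2\phi}{2\pi}.$$

Then $0\le J\le1/2$ and $|J'|\le2$. Let $j_0\ge1/K$ be the minimum of $J$ on $[\cos\bar\phi,\cos\phi_+]$, and set

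$$\Psi(z)=\int_0^z\frac{dz'}{\max\{J(z'),j_0\}}.$$

The derivative $\Psi'$ lies in $[1,1/j_0]$ and is $K$-Lipschitz. For $F(v)=\Psi(\cos\phi)$, Lemma 1 gives

$$\langle\nabla F,b\rangle=\frac{\omega m}{\|v\|^2},\qquad \omega=\min\{1,J(\cos\phi)/j_0\}.$$

Note that $\omega\in[0,1]$, with $\omega=1$ for $\phi\in[\phi_+,\bar\phi]$. By Lemma 5, for $s\le t\le T_1$,

$$\Psi(\cos\phi_t)-\Psi(\cos\phi_s)\ge\eta\sum_{l=s}^{t-1}\omega_lm_l-K\chi. \tag{D.2}$$

**The angle stays below $\bar\phi$.** Suppose that $\phi_s\le\bar\phi$ for all $s<t$. Average (D.1) over the machines. Replacing $U(\phi_s^i)$ by $U(\phi_s)$ costs at most $K\eta\sum_s\Delta_s\le K\chi$. Thus, for $l\le t$,

$$m_l\ge\kappa^{-1}-E_l-K\chi,\qquad E_l=\sum_{j=1}^2D_j(1-\eta\lambda_j)^l. \tag{D.3}$$

In particular, $\omega_lm_l\ge-E_l$. Now (D.2) and (3) yield

$$\Psi(\cos\phi_t)\ge\Psi(\cos\phi_0)-\frac{D_1}{\lambda_1}-\frac{D_2}{\lambda_2}-K\chi\ge\Psi(\cos\bar\phi)+\kappa^{-1}-K\chi.$$

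Hence $\phi_t<\bar\phi$. By induction, this and (D.3) hold up to time $T_1$.

**The first layer is corrected.** Let

$$T_a=\lceil3\log(8\kappa^3)/\eta\rceil,\qquad T_b=T_a+\lceil8\kappa/(j_0\eta)\rceil.$$

These times do not depend on $C_3$, so we may require $T_1\ge T_b+1/\eta$. For $l\ge T_a$, we have $E_l\le1/(4\kappa)$, and hence $m_l\ge1/(2\kappa)$.

If $\phi_l\ge\phi_+$ throughout $[T_a,T_b]$, then (D.2) makes $\Psi$ increase by at least $4/j_0-K\chi$. This is impossible, since its range has length at most $2/j_0$. So $\phi_s<\phi_+$ for some $s\in[T_a,T_b]$.

Applying (D.2) from that time gives $\cos\phi_t\ge\cos\phi_+-K\chi$ for $T_b\le t\le T_1$. Thus $\phi_t\le2\phi_+$. By (C.1), on this interval,

$$\phi_t^i\le3\phi_+,\qquad \|v_t^i-w^*\|\le2\phi_++K\chi.$$

**The second layer is corrected.** Unroll (B.1) from time $0$. Use $U\le1/2$ before $T_b$ and $U\le9\phi_+^2/4$ afterwards. With $z=\eta(T_1-T_b)\ge1$, Lemma 4 and (B.2) give

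$$\|e^i_{T_1}\|\le4\kappa\exp(-\lambda_2z)+7\kappa\phi_+^2+K\chi,$$
$$|u^i_{T_1}|\le4\kappa\sqrt k\exp(-\lambda_1z)+5\kappa\phi_+^2+K\chi.$$

Since $\lambda_1=\lambda_2+k/(2\pi)$, the exponential terms total at most $C\kappa\exp(-\lambda_2z)$. Choose $C_3$ to make this at most $r/4$. We also have $2\phi_++12\kappa\phi_+^2\le r/4$. Finally, choose $C_4$ so that the errors $K\chi$ total at most $r/2$. ∎

### D.3 Proof of Theorem 2

Here $C_*$ denotes a constant depending on the teacher, $d$, $k$ and $\sigma$. For small $c_*$, Lemma 4 applies with $\kappa=\max\{2,\rho,1/\rho,\sigma\}$.

By Lemma 2, $M(\pi)<0$. Choose $\vartheta\in(0,1/2]$ so small that $15\rho^2\vartheta^{3/2}\le\vartheta/8$ and that $\bar\phi=\pi-\sqrt{3\vartheta}$ satisfies $M(\bar\phi)<0$. Consider the convex function

$$F(v)=\|v\|+(1+\vartheta)x.$$

Suppose that $F(v)\le-\vartheta/2$. Then $x<0$, and $F(v)\ge-\vartheta|x|$ gives $\|v\|\ge1/2$. Moreover, $\|v\|\le(1+\vartheta)|x|$ gives $\tan^2(\pi-\phi)\le3\vartheta$. Hence $\phi\ge\bar\phi>\pi/2$.

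Set $\psi_*=\sqrt{\vartheta/8}$, so that $F(v_0)\le-7\vartheta/8$. Let $\tau$ be the first time that some $F(v_t^i)$ exceeds $-\vartheta/2$ or one of the first two bounds in Lemma 4 fails. For $s<\tau$, the sum in (D.1) is nonpositive. For small $c_*$, the negative term $M(\bar\phi)$ absorbs the noise, leaving

$$m_s^i\le2\rho^2(1-\eta\lambda_2)^s.$$

Recall that $\nabla_v\ell\perp v$ and $\langle b,w^*\rangle=m(\pi-\phi)\sin^2\phi/(2\pi\|v\|)$. So a local step at time $s<\tau$ increases $F$ by at most

$$\eta^2\|\nabla_v\ell\|^2+5\rho^2\vartheta^{3/2}\eta(1-\eta\lambda_2)^s-(1+\vartheta)\eta\langle\xi^v,w^*\rangle.$$

By Lemma 3 and the one-step case of (A.3), $\|\nabla_v\ell\|\le C_*q^2$. The convex version of (A.2), together with (A.3), gives for $t\le\min\{\tau,T\}$

$$F(v_t^i)\le-\frac{7\vartheta}8+15\rho^2\vartheta^{3/2}+C_*\big(q^4\eta^2T+q^2\eta\sqrt T\big)\le-\frac\vartheta2,$$

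provided that $c_*$ is small. Thus $\tau>T$. Convexity gives $F(v_t)\le-\vartheta/2$, and Lemma 2(iii) finishes the proof. ∎

## E Convergence with Linear Speedup

By Lemma 1, a local step acts on the first layer as

$$\begin{aligned}p&\mapsto(1-\gamma(\theta))p-\eta(\mathrm{Id}-w^*w^{*\top})\xi^v,\qquad \gamma(\theta)=\frac{\eta m(\pi-\phi)\cos\phi}{2\pi\|v\|^2},\\ x&\mapsto x+\frac{\eta m(\pi-\phi)\sin^2\phi}{2\pi\|v\|}-\eta\langle\xi^v,w^*\rangle.\end{aligned} \tag{E.1}$$

If $\|e\|,\|p\|,|x-1|\le1/2$ and $x'\in[1/2,2]$, then $\phi\le2\|p\|$ and

$$\Big|\gamma(\theta)-\frac{\eta\rho^2}{2x'^2}\Big|\le K\eta\big(\|e\|+\|p\|+|x-x'|\big),\qquad L\le K\big(\|p\|+\|e\|+|u|\big)^2. \tag{E.2}$$

### E.1 Geometric Convergence of Both Layers

For $t\ge T_1$, define

$$B_t=r(1-\mu/2)^{t-T_1},\qquad Y_t=B_t+K_0\sigma\zeta,$$

where $K_0\ge1$ is a power of $\kappa$ chosen below. By (4), we may assume that $K_0\sigma\zeta\le r$ and $K_0\zeta\le1$. We also take $r\le1/100$.

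**Lemma 6.** *For all $i$ and $T_1\le t\le T$,*

$$\|p_t^i\|\le2Y_t,\qquad \|e_t^i\|\le2Y_t,\qquad |u_t^i|\le2Y_t+\sigma,\qquad |x_t^i-1|\le2r. \tag{E.3}$$

*Proof.* Let $\tau$ be the first time from $T_1$ onwards at which (E.3) fails. Before $\tau$, we have $V(\theta_s^i)\le K(Y_s+\sigma)$. In this proof, $K$ is independent of $r$ and $K_0$.

Use (B.1), (E.1) and (E.2) with $x'=1$. Each of the blocks $p,e,u$ has a local update of the form $X\mapsto QX+\text{forcing}+\text{noise}$, where $\|Q\|\le1-\gamma$ and the noise has $L^q$ norm at most $q\beta_s$:

| Block | $\gamma$ | Bound on forcing | $\beta_s$ |
|---|---|---|---|
| $p$ | $\eta\rho^2/2$ | $K\eta rY_s$ | $K\eta\sqrt d\,(Y_s+\sigma)$ |
| $e$ | $\eta\lambda_2$ | $K\eta Y_s^2$ | $K\eta\sqrt k\,(Y_s+\sigma)$ |
| $u$ | $\eta\lambda_1$ | $K\eta\sqrt k\,Y_s^2$ | $K\eta k\,(Y_s+\sigma)$ |

In each row, $\gamma\ge\mu$ and the forcing is at most $K\gamma rY_s$. Both $Y_s$ and $Y_s+\sigma$ satisfy the hypothesis of (A.4). Unroll from $T_1$ and use Theorem 1. For $t\le\tau$,

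$$\begin{aligned}\|p_t^i\|,\ \|e_t^i\|&\le B_t+KrY_t+K\zeta(Y_t+\sigma),\\ |u_t^i|&\le B_t+KrY_t+Kq^2\sqrt{\eta k}\,(Y_t+\sigma).\end{aligned} \tag{E.4}$$

For $x$, apply (A.2) with $Q=1$. The total drift is at most

$$K\eta\sum_sY_s^2\le Kr^2+KK_0^2\sigma^2\zeta^2\eta T.$$

To bound the noise, use $Y_s+\sigma\le B_s+2\sigma$. Since $\eta T\ge1$,

$$\sum_{s=T_1}^{t-1}(B_s^2+\sigma^2)\big(\tfrac1N+\mathbb 1\{s\ge\underline t\}\big)\le\frac{K\nu}\eta(1+\sigma^2\eta T).$$

Thus (A.3) bounds the noise by $K\chi$, and

$$|x_t^i-1|\le r+Kr^2+KK_0^2\chi^2+K\chi. \tag{E.5}$$

Fix one $K$ that works in (E.2), (E.4) and (E.5). Choose $C_2$ so that $Kr\le1/2$, and choose $K_0\ge4K$. Then $K\zeta\sigma\le Y_t/4$. For large $C_4$, inequalities (E.4) and (E.5) imply (E.3) at time $t$. Hence $\tau>T$. ∎

The bounds (E.3) pass to the averaged iterate by convexity. If $\sigma=0$, then (E.2) gives

$$L(\theta_t)\le36KB_t^2\le\exp(-\mu(t-T_1)).$$

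This proves Theorem 3(a).

### E.2 Averaging the Label Noise

Let $T_2=I\lfloor R/2\rfloor$ if $R\ge2$, and $T_2=\lfloor T/2\rfloor$ if $R=1$. Then $T/3\le T_2\le T/2$. Since $T\ge6T_1$,

$$Y_*:=Y_{T_2}\le\exp(-\mu T/12)+K\sigma\zeta,\qquad \sigma\zeta\le Y_*\le1.$$

Either all machines agree at time $T_2$, or no synchronization occurs before $T$. In both cases, $[x_{T_2}]=x_{T_2}^i$ when we unroll to a time $t<T$. The drift and noise estimates for $x$ above therefore give

$$|x_t^i-x_{T_2}^i|\le KY_*^2\eta T+K\zeta(Y_*+\sigma)\sqrt{\eta T}\le KY_*\eta T\qquad(T_2\le t<T).$$

Use the contraction rate $\gamma^i=\eta\rho^2/(2(x_{T_2}^i)^2)\ge\mu$ for the block $p$. By (E.2), its forcing is now at most $K\gamma^iY_*^2\eta T$. For $e$ and $u$, the forcing is at most $K\gamma Y_*^2$, with $\gamma$ as in the table.

If $R\ge2$, the rates $\gamma^i$ coincide and (A.2) applies. If $R=1$, unroll each machine separately and average at time $T$. The rates are determined at time $T_2$, so in both cases the weighted noises are martingale differences. Every one of them carries the factor $1/N$. Hence

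$$\|p_T\|+\|e_T\|+|u_T|\le K\Big(\exp(-\mu T/2)+Y_*^2\eta T+q^2\sqrt{\frac{\eta n}N}\,(Y_*+\sigma)\Big).$$

Substitute the bound on $Y_*$. Since $\eta T\exp(-\mu T/12)\le K$ and $q^2\sqrt{\eta n/N}\le\zeta\le1$, the right-hand side is at most

$$K\Big(\exp(-\mu T/12)+\sigma^2\zeta^2\eta T+\sigma q^2\sqrt{\frac{\eta n}N}\Big).$$

Now (E.2) proves Theorem 3(b). ∎

### E.3 Proof of Theorem 4

Put $\Lambda=\eta T=\kappa^C\log(2/\epsilon)$. For large $C$ and $T\ge12$, we have $T\ge6T_1$, and the exponential term in Theorem 3(b) contributes at most $\epsilon/3$. Since $\eta I=\Lambda/R$,

$$\zeta^2\le\frac{q^4\Lambda^2n}T\Big(\frac1N+\frac1R\Big),\qquad n\Big(\frac1N+\frac1R\Big)\le2k+\frac dN+\frac dR.$$

If $I=1$, then $\nu=1/N$ and the terms containing $R$ are absent.

Let $\Gamma_*\ge1$ be an upper bound on $\Gamma$, and take $C_\kappa=\kappa^{C'}\Gamma_*^2$ for a large absolute constant $C'$. Then (5) implies (4). It also makes each of

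$$\frac{\sigma^2q^4\eta n}{N\epsilon}\qquad\text{and}\qquad\frac{\sigma^2\zeta^2\Lambda}{\sqrt\epsilon}$$

smaller than any prescribed power of $1/\kappa$. Theorem 3(b) now gives $L(\theta_T)\le\epsilon$.

We can always take $\Gamma_*=\exp(C_1\kappa^{2+C_3})$. If $R=1$, then $I>T_1$ and we can take $\Gamma_*=1$. If $R\ge\kappa^2\Lambda$, we can take $\Gamma_*=\exp(C_1)$. ∎

## F Proof of the Lower Bounds

We first represent the first-layer steps by independent Gaussian vectors. Conditionally on the past and on $z$, the sum in (A.1) is a scalar multiple of a standard Gaussian vector in $w^\perp$. If the sum vanishes, draw such a vector independently. Add an independent standard Gaussian component along $w$. Every local step then has the form

$$v\mapsto v+c_l\big(g_l-\langle g_l,w_l\rangle w_l\big), \tag{F.1}$$

where $w_l$ is the current normalized filter and $g_l$ is standard Gaussian in $\mathbb R^d$, independent of the past. The scalar $c_l$ may depend on $g_l$.

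**Proof of Proposition 2(a).** By induction, all filters lie in $\mathcal S=\operatorname{span}(v_0,g_1,\dots,g_{NT})$. The space $\mathcal S\cap v_0^\perp$ is a uniformly random $NT$-dimensional subspace of $v_0^\perp$. The squared length of the projection of $w^*$ onto it has mean

$$\frac{NT}{d-1}\sin^2\phi_0\le\frac18\sin^2\phi_0.$$

By Markov's inequality, with probability at least $3/4$,

$$\sin^2\phi_T\ge\operatorname{dist}(w^*,\mathcal S)^2\ge\tfrac12\sin^2\phi_0.$$

Apply Lemma 2(iii). ∎

**Proof of Proposition 2(b).** Here $k\ge18$, so $\lambda_1\ge1$. Choose a unit vector $o$ orthogonal to $\mathbf 1$ and $a^*$, and let $a_0=\sqrt\alpha\rho\,o$. The second-layer iterates have finite moments, by Lemma 3 and induction.

Suppose first that $\eta\lambda_1\le4$. Then $\eta\lambda_2\le9/k$, and (B.1) gives

$$\mathbb E\langle a_T,o\rangle=(1-\eta\lambda_2)^T\sqrt\alpha\rho\ge\tfrac12\sqrt\alpha\rho.$$

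Since $A(\phi)\perp o$, Lemma 2(iii) and Jensen's inequality give $\mathbb EL\ge\lambda_2\alpha\rho^2/8\ge\alpha\rho^2/24$.

Suppose instead that $\eta\lambda_1>4$. By (B.1),

$$|\mathbb Eu_{t+1}|\ge(\eta\lambda_1-1)|\mathbb Eu_t|-\tfrac\eta2|\mathbf 1^\top a^*|.$$

We have $|u_0|=|\mathbf 1^\top a^*|$ and $\eta\lambda_1-1-\eta/2\ge1$. Thus $|\mathbb Eu_t|\ge|\mathbf 1^\top a^*|$ for all $t$. The mean residual is $u/\sqrt{2\pi}$, so $L\ge u^2/(4\pi)$. Therefore $\mathbb EL\ge k\alpha\rho^2/(4\pi)\ge\alpha\rho^2/24$. ∎

**Proof of Proposition 2(c).** We may assume that $\sin\phi_0>0$. Condition on the start $(v,a)$ of a round with $\sin\phi>0$. Let $P$ project onto the orthogonal complement of $v$ and $w^*$. Let $\tilde v^i$ be the filter of machine $i$ just before averaging.

The singular values of a $j\times I$ standard Gaussian matrix, with $j\ge I$, lie within $\sqrt I+t$ of $\sqrt j$, except with probability $2\exp(-t^2/2)$ [14, Corollary 5.35]. On each machine, the variables $\langle g_l,w_l\rangle$ are independent standard Gaussians. Since $I\le d/400$, the following bounds hold on every machine, except with probability $CN\exp(-cd)$:

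$$s_{\min}\big(P(g_1,\dots,g_I)\big)\ge0.6\sqrt d,\qquad \|(g_1,\dots,g_I)\|\le1.5\sqrt d,\qquad \sum_l\langle g_l,w_l\rangle^2\le\frac d{100}.$$

Summing (F.1) and using Cauchy–Schwarz gives

$$\|P\tilde v^i\|\ge0.5\sqrt d\Big(\sum_lc_l^2\Big)^{1/2},\qquad \|\tilde v^i-v\|\le1.6\sqrt d\Big(\sum_lc_l^2\Big)^{1/2}.$$

Hence $\|P\tilde v^i\|\ge\|\tilde v^i-v\|/4$.

The vectors $P\tilde v^i$ are independent and rotationally invariant in the range of $P$. Condition on their lengths and on all their directions except that of a longest one. Except with probability $C\exp(-cd)$, its component orthogonal to the sum of the others has at least half its length.

Write $\Omega=\max_i\|\tilde v^i-v\|$, and use primes for the new average. We obtain

$$\|p'\|\ge\max\Big\{\frac\Omega{8N},\ \|p\|-\Omega\Big\},\qquad \|v'\|\le\|v\|+\Omega.$$

If $\Omega\le\|p\|/2$, then $\sin\phi'\ge\sin\phi/3$. Otherwise,

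$$\sin\phi'\ge\frac\Omega{8N(\|v\|+\Omega)}\ge\frac{\sin\phi}{24N}.$$

Iterate over the $R$ rounds and apply Lemma 2(iii). ∎
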